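# A Sharp Stalling Threshold for Long Proportionate LMS Filters with Independent White Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportionate least mean square (PLMS) algorithm keeps a floor, set by a parameter $\rho$, under its tap gains so that adaptation does not stall. We determine how high the floor must be as the filter length $L$ grows, without freezing the gain matrix. We assume independent white Gaussian or binary regressors, zero initial weights, a fixed start-up parameter $\delta\le1$, a step size $\mu=a/L$ with $0<a<2$, and Gaussian noise of variance $\sigma_v^2<(2-a)/(2a)$. For a unit-energy system with $k=\lceil L^\kappa\rceil$ active taps of equal magnitude, $0<\kappa<1$, the critical value is
$$\rho_c=\frac{\mu(1+\sigma_v^2)\sqrt k}{\delta\ln(L/k)}.$$
If $\rho/\rho_c$ is a constant above one, then with high probability the squared deviation falls within $O(k\ln L)$ iterations to twice the LMS steady-state level plus any fixed tolerance. If it is a constant below one, then with high probability the squared deviation stays above $1-o(1)$ for $\exp(L^c)$ iterations, although every frozen-gain version of the filter is mean-square stable.

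## I. Introduction

Echo paths and multipath channels often have long impulse responses in which only a few taps are active. The proportionate normalized LMS (PNLMS) algorithm [1] and its variants [2] exploit this by giving each tap a step size that grows with its current magnitude. Their normalization is costly in hardware, so Gogineni and Mula [3] removed it and analyzed the resulting proportionate-type LMS algorithms. Circuits for this family were developed in [4]. In these works a small floor is placed under the gains to prevent stalling. It is natural to ask whether a positive floor really prevents it.

According to the analysis in [3], which replaces the gain matrix by its moments, any positive floor does. Transient models such as [5] follow the changing gain, but are approximate. Slow convergence on dispersive systems is well known [2], and Lima et al. [6] explain the slow learning of small taps by the condition number of a fixed gain matrix. For white input, that mechanism gives a time constant of order at most $1/(\mu\rho)$.

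Rigorous results exist for related multiplicative updates. Regret bounds based on entropy functions appear in [7], [8]. Multiplicative gradient noise is known to draw small weights to zero in quadratically parametrized models [9], [10], and has been linked to loss plateaus at large step sizes [11]. A high-dimensional diffusion limit for such models, on bounded time intervals, is proved in [12]. These results do not treat the PLMS gain rule, in which the effective step size of every tap depends on the sum of all the tap magnitudes.

In this paper, we analyze the exact PLMS recursion for long filters with independent white regressors. Under the assumptions in the abstract, the time needed to acquire the system jumps from $O(k\ln L)$ to at least $\exp(L^c)$ as $\rho$ decreases through $\rho_c$ (Theorems 1 and 2). For unequal taps, the transition is located to within the ratio of the peak to the root-mean-square active tap. We know of no earlier proof of such a stall for a proportionate filter, or of its threshold. The attraction of small taps to zero is the effect studied in [9], [10], and Section III-E uses a Bregman divergence in the manner of [7], [8]. The main new step is an asymptotically exact estimate of the total magnitude of the inactive taps.

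## II. Proportionate LMS Algorithm

An unknown system $\mathbf w_{opt}=[w_0^o,\dots,w_{L-1}^o]^T$ produces $d(n)=\mathbf u^T(n)\mathbf w_{opt}+v(n)$. With $e(n)=d(n)-\mathbf u^T(n)\mathbf w(n)$, the PLMS update is
$$\mathbf w(n+1)=\mathbf w(n)+\mu\,\mathbf G(n)\mathbf u(n)e(n).\tag{1}$$
The gain matrix is diagonal, with entries
$$g_l=\frac{L\gamma_l}{S},\qquad S=\sum_l\gamma_l,\qquad \gamma_l=\max(\epsilon,|w_l|),\qquad \epsilon=\rho\max(\delta,\|\mathbf w\|_\infty).\tag{2}$$
The time index is omitted where convenient.

The vectors $\mathbf u(n)$ are i.i.d. Their entries are independent, and are either all $N(0,1)$ or all uniform on $\{-1,1\}$. The noise is i.i.d. $N(0,\sigma_v^2)$ and independent of the input. In the binary case $\mathbf u^T\mathbf G\mathbf u=L$, so the results also apply to unregularized PNLMS with step size $\mu L$.

Fix constants $a\in(0,2)$, $\sigma_v\ge0$, $b\ge1$, $\beta\in(0,1/4]$ and $\eta\in(0,1)$. Let $\mathcal A$ be the set of the $k$ active taps and $\mathcal I$ its complement. We assume $0<\rho,\delta\le1$ and
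$$\mu=\frac aL,\qquad \|\mathbf w_{opt}\|=1,\qquad \|\mathbf w_{opt}\|_\infty\le h:=\frac b{\sqrt k},\qquad L^{3\beta}\le k\le L^{1-\beta}.\tag{3}$$
Equal magnitudes correspond to $b=1$. Define
$$\sigma_d^2=1+\sigma_v^2,\qquad \Lambda=\ln\frac Lk,\qquad \epsilon_c=\frac{\mu\sigma_d^2\sqrt k}{\Lambda},\qquad \rho_c=\frac{\epsilon_c}\delta.\tag{4}$$
We consider the *low floor* regime
$$L^{\beta-1}\le\rho\delta\le(1-\eta)\epsilon_c/b,\qquad \rho\le kL^{-1-\beta},\tag{5}$$
and the *high floor* regime
$$(1+\eta)\epsilon_c\le\rho\delta\le h,\qquad \delta\ge L^\beta h.\tag{6}$$
For fixed $\delta$ and large $L$, the second condition in each regime holds automatically once the first does.

Throughout, $L$ is sufficiently large. The positive constants $c,C$ and all $O(\cdot)$ and $o(\cdot)$ bounds depend only on the fixed constants.

## III. Performance Analysis of the PLMS Algorithm

Let $\widetilde{\mathbf w}=\mathbf w_{opt}-\mathbf w$, and put
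$$m=\|\widetilde{\mathbf w}\|^2,\qquad J=m+\sigma_v^2,\qquad T=\frac{aJ}S,\qquad \Delta=\frac{a^2J}{S^2},\qquad \xi_l=\frac{a\,u_le}S.$$
Then (1) reads $w_l(n+1)=w_l+\gamma_l\xi_l$. If $E_n$ denotes expectation given the data before time $n$, then
$$E_n\xi_l=\Delta\frac{\widetilde w_l}T,\qquad E_n\xi_l^2=\Delta\Big(1+(Eu_l^4-1)\frac{\widetilde w_l^2}J\Big).\tag{7}$$
We use the clock $\tau_n=\sum_{j<n}\Delta(j)$, and write $\int_{n_1}^{n_2}Y\,d\tau$ for $\sum_{n_1\le n<n_2}Y(n)\Delta(n)$.

The following heuristic guides the proof. By (7), the logarithm of a small active tap above the floor grows at a rate of at most about $h/T-1/2$. Learning therefore requires $2hS>aJ$. Before learning begins, $J\approx\sigma_d^2$, and we shall find that the inactive taps supply $S\approx L\rho\delta\Lambda/2$. For $b=1$ these relations give (4).

In Sections III-A to III-C, either (5) or (6) holds, and $\mathbf w(0)=\lambda\mathbf w_{opt}$ with $0\le\lambda\le1$.

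### A. Drift Relation

Let $H=L^{\beta\eta/1000}$ and $N=\lfloor e^{H/10}\rfloor$. Define $M$, $\bar\epsilon$ and $K$ by
$$M=H^{20}\Big(h+\frac1{L\bar\epsilon}\Big),\qquad \bar\epsilon=\rho\max(\delta,M),\qquad K=1+hL\bar\epsilon\ln L.\tag{8}$$
The first two equations have a unique solution, by monotonicity. In both regimes $L\bar\epsilon\ge L\rho\delta\ge L^\beta$ and $h\le L^{-\beta}$, so $M\le L^{-\beta/2}$.

Under (6), $M\le CH^{20}h\ln L\le\delta$, and hence $\bar\epsilon=\rho\delta$. Under (5), if $M>\delta$, then $M^2=H^{20}(hM+1/(L\rho))$. This gives $M\le H^{20}(h+(L\rho)^{-1/2})$ and $\rho M=o(\epsilon_c)$. Therefore
$$\bar\epsilon\le(1-\eta)\epsilon_c/b\quad\text{and}\quad K\le C\qquad\text{under (5)}.\tag{9}$$
In both regimes it follows that $\bar\epsilon\le h$ and $K/(L\rho\delta)^2\le CL^{-2\beta}\ln L$.

Put $\bar\gamma(x)=\max(\bar\epsilon,|x|)$, $\bar\gamma_l=\bar\gamma(w_l)$ and $U=\sum_{\mathcal I}\bar\gamma_l$. Let $m_1>0$ and $C_0\ge4$ be constants, to be chosen below. Let $n_*$ be the first time at which one of the conditions
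$$m>m_1,\qquad \|\mathbf w\|_\infty\le M,\qquad \|\mathbf w\|^2\le C_0K,\qquad U\le L\bar\epsilon\ln L\tag{10}$$
fails, or $N$ if that is earlier. For $n<n_*$ we have $L\rho\delta\le S\le U+k\bar\epsilon+\sqrt k\|\mathbf w\|$, and so
$$\gamma_l\le\bar\gamma_l,\qquad m_1\le J\le CK,\qquad \Delta\le L^{-\beta},\qquad hS\le K+b^2+b\|\mathbf w\|.\tag{11}$$

**Lemma 1.** Let $p_l(n)$ and $q_l(n)$ be determined by the data before time $n$, and let $B>0$ be deterministic. Put $Q=\sum_l|q_l|$ and $P=\sum_lp_l^2+\Delta Q^2$. With probability at least $1-e^{-H/2}$, we have $|\xi_l|\le H^2\sqrt\Delta$ for all $l$ and all $n<n_*$, and for all $n_1\le n_2\le n_*$,
$$\left|\sum_{n=n_1}^{n_2-1}\sum_l(p_l\xi_l+q_l\xi_l^2)-\int_{n_1}^{n_2}\sum_l\Big(\frac{p_l\widetilde w_l}T+q_l\Big)d\tau\right|\le B+\int_{n_1}^{n_2}\Big(\frac QH+\frac{H^{10}P}B\Big)d\tau.$$
We call the integrand on the left the *drift*, and the one on the right the *error rate*.

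*Proof.* Let $n<n_*$ and $X=\sum_l(p_l\xi_l+q_l\xi_l^2)$. By (7) and (10), $E_nX$ differs from $\Delta$ times the drift by at most $\Delta Q/H$.

Each of $u_l$, $e/\sqrt J$ and, when $\mathbf p\ne\mathbf 0$, $\mathbf p^T\mathbf u/\|\mathbf p\|$ exceeds $H$ in modulus with conditional probability at most $2e^{-H^2/2}$. Let $\mathcal E_n$ be the event that none does. On this event, $|\xi_l|\le H^2\sqrt\Delta$ and $|X|\le2H^4\sqrt{\Delta P}$. Since $E_nX^2\le C\Delta P$, the Cauchy–Schwarz inequality gives
$$|E_n[X1_{\mathcal E_n^c}]|\le e^{-H}\sqrt{\Delta P}\le\Delta P/B+Be^{-2H}.$$

Set $Y_n=X1_{\mathcal E_n}-E_n[X1_{\mathcal E_n}]$ for $n<n_*$, and $Y_n=0$ afterwards. Hoeffding's lemma gives $E_ne^{yY_n}\le\exp(2y^2H^8\Delta P)$. Take $y=\pm2H/B$ and apply Markov's inequality to the associated exponential supermartingale. On any fixed interval, stopped at $n_*$,
$$\Big|\sum Y_n\Big|\le\frac B2+\frac{4H^9}B\int P\,d\tau$$
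except with probability $2e^{-H}$. A union bound over the at most $N^2$ intervals and the events $\mathcal E_n^c$ completes the proof. ∎

The lemma will be applied to at most $N^2$ choices of $(p,q,B)$, all specified in advance. From now on we work on the event, of probability at least $1-1/N$, on which all these applications hold. There $|\xi_l|\le H^{-2}$ and $|\xi_l|^3\le\Delta/H$ for $n<n_*$.

We also use the excursion argument familiar from drift analysis [13]. Suppose that $F(0)\le F_0$, that one step raises $F$ by at most $j$, and that $F$ gains at most $B$ over any interval on which $F>F_0$. Considering the last time at which $F\le F_0$ shows that
$$F\le F_0+j+B.\tag{12}$$

### B. Boundedness of the Weights

First take $F=\pm w_l$, with the single nonzero coefficient $p_l=\pm\gamma_l$, and let $F_0=M/2$ and $B=M/4$. When $F>M/2$, the floor is at least $\bar\epsilon/2$. Hence
$$T\le CK/(L\bar\epsilon)\le M/H^{19}.$$
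The drift is then at most $-H^{19}\gamma_l/4$, while the error rate is at most $CH^{10}\gamma_l$. One step changes $F$ by $o(M)$. By (12), $\|\mathbf w\|_\infty\le M$ up to and including time $n_*$.

Next take $F=\|\mathbf w\|^2$. Its increment has exactly the form in Lemma 1, with $p_l=2\gamma_lw_l$ and $q_l=\gamma_l^2$. Since $L\bar\epsilon^2\le K$, we have $Q\le CK$ and $P\le CL^{-\beta}KQ$. With $B=K$, the error rate is $o(Q)$.

Both $\gamma_l$ and $w_l^2/\gamma_l$ are nondecreasing in $|w_l|$. As in Chebyshev's sum inequality,
$$S\sum_l\gamma_lw_l^2-Q\|\mathbf w\|^2=\sum_{i<j}\gamma_i\gamma_j(\gamma_i-\gamma_j)\Big(\frac{w_i^2}{\gamma_i}-\frac{w_j^2}{\gamma_j}\Big)\ge0.$$
Also $\sum_l\gamma_lw_lw_l^o\le hQ$. The drift is therefore at most
$$Q\Big(1-\frac2a\cdot\frac{\|\mathbf w\|^2-hS}J\Big).$$

Now use the last bound in (11), the inequality $J\le(\|\mathbf w\|+1)^2+\sigma_v^2$, and $a<2$. They allow us to choose $C_0$, depending only on $a,b,\sigma_v$, so that the drift is at most $-cQ$ whenever $\|\mathbf w\|^2>C_0K/2$. One step changes $F$ by $o(K)$. By (12), $\|\mathbf w\|^2\le C_0K$ up to and including time $n_*$.

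### C. Behavior of the Inactive Taps

We show that the total magnitude of the inactive taps is created near the floor, at rate at most $L\bar\epsilon/4$, and travels along the axis $\ln|w_l|$ at speed $1/2$. To do so, we use a test function that travels with it.

Let
$$\varphi(x)=\begin{cases}x^2/(4\bar\epsilon),&|x|\le\bar\epsilon,\\[2pt] |x|-\frac{\bar\epsilon}2\ln\frac{|x|}{\bar\epsilon}-\frac34\bar\epsilon,&|x|>\bar\epsilon,\end{cases}\qquad z(x)=\frac12\ln\Big(1+\frac{x^2}{\bar\epsilon^2}\Big).$$
The function $\varphi$ is convex and satisfies
$$\tfrac12\bar\gamma^2\varphi''=\bar\epsilon/4,\qquad 0\le\varphi\le x\varphi'\le|x|,\qquad \bar\gamma\le\varphi+C\bar\epsilon(1+z).\tag{13}$$
Moreover $0\le xz'\le1$, and $\bar\gamma$ is within a factor $\sqrt2$ of $\bar\epsilon e^z$. One step changes $U$ by a factor $1+o(1)$. Thus (10) and Jensen's inequality give
$$\sum_{\mathcal I}\big(1+z(w_l)\big)\le CL\ln\ln L\qquad(n\le n_*).\tag{14}$$

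Put $R=(\ln L)^{2/3}$. Choose a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[R,\infty)$, with $|\chi^{(j)}|\le CR^{-j}$ for $j\le3$. For $\theta\in\{0,R^{-1/2}\}$ and integers $|s|\le N$, define
$$f(\tau,x)=\varphi(x)\Big[\theta+\chi\Big(z(x)-\frac{\tau-s}2\Big)\Big],\qquad F(n)=\sum_{\mathcal I}f(\tau_n,w_l(n)).$$
Primes on $f$ denote derivatives in $x$, and $\chi_l$ denotes the value of $\chi$ for tap $l$.

We have $|\partial_\tau^i\partial_x^jf|\le C\bar\gamma^{1-j}$ almost everywhere for $i+j\le3$, and the second derivatives are locally Lipschitz. Taylor's formula gives
$$F(n+1)-F(n)=\sum_{\mathcal I}\Big(\Delta\,\partial_\tau f+\gamma_lf'\xi_l+\tfrac12\gamma_l^2f''\xi_l^2\Big)+O(U\Delta/H).$$
Here $Q\le CU$ and $P\le C(MU+\Delta U^2)$. With $B=L\bar\epsilon\ge L^\beta$, the error rate is $o(L\bar\epsilon)$.

At $x=w_l$, differentiation yields
$$\partial_\tau f+\tfrac12\gamma_l^2f''=\frac{\bar\epsilon\gamma_l^2}{4\bar\gamma_l^2}(\theta+\chi_l)+\tfrac12\big[\gamma_l^2(2\varphi'z'+\varphi z'')-\varphi\big]\chi'+\tfrac12\gamma_l^2\varphi z'^2\chi''.$$
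For $|x|\le\bar\epsilon$ the square bracket is $O(\bar\epsilon)$. For $|x|>\bar\epsilon$ we have
$$\gamma_l^2\varphi'z'=|x|+O(\bar\epsilon),\qquad \gamma_l^2\varphi z''=-\varphi+O(\bar\epsilon),$$
so the bracket equals $2(|x|-\varphi)+O(\bar\epsilon)=O(\bar\epsilon(1+z))$. By (14), the terms in $\chi'$ and $\chi''$ sum to $O(L\bar\epsilon\ln\ln L/R+U/R^2)=o(L\bar\epsilon)$. Consequently, for $n_1\le n\le n_*$,
$$F(n)-F(n_1)=\int_{n_1}^n\Big[\frac{\bar\epsilon}4\sum_{\mathcal I}\frac{\gamma_l^2}{\bar\gamma_l^2}(\theta+\chi_l)-\frac1T\sum_{\mathcal I}\gamma_lw_lf'+o(L\bar\epsilon)\Big]d\tau+O(L\bar\epsilon).\tag{15}$$

*Upper bound.* Let $Z=\ln(M/\bar\epsilon)$, so that $0\le Z\le(1-\beta)\ln L$. Given $n\le n_*$, take $\theta=R^{-1/2}$ and $s=\lfloor\tau_n-2Z-2\rfloor$. Then $xf'\ge\varphi(\theta-C/R)\ge0$, so the second sum in (15) is nonnegative. By Section III-B, every $\chi_l$ equals $1$ at time $n$.

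Let $n_1$ be the first time with $\tau_{n_1}\ge s-2R-1$. If $n_1=0$, then $F(n_1)=0$. Otherwise every $\chi_l$ vanishes at time $n_1$, and $F(n_1)\le\theta U(n_1)$. In both cases $\tau_n-\tau_{n_1}\le2Z+2R+4$. From (13)–(15),
$$U(n)\le L\bar\epsilon\big(Z/2+o(\ln L)\big)\qquad(n\le n_*).\tag{16}$$
In particular, the last condition in (10) also holds at time $n_*$. Together with Section III-B, this proves that
$$n_*=N\quad\text{or}\quad m(n_*)\le m_1.\tag{17}$$

*Lower bound.* Assume (6) and $L\bar\epsilon\le\sqrt k\ln L$. Then $\gamma_l=\bar\gamma_l$. By (11), $S\le C\sqrt k\ln^2L$, and hence $\bar\epsilon/T\le Ce^{-\Lambda}\ln^3L$.

Given $n\le n_*$ with $\tau_n\ge2\Lambda$, take $\theta=0$ and $s=\lceil\tau_n-2\Lambda+4R\rceil$. Up to time $n$, a tap with $\chi_l\ne0$ has $z(w_l)<\Lambda-R$. Since $xf'\le|x|\chi$,
$$\frac1T\sum_{\mathcal I}\gamma_lw_lf'\le Ce^{-R}\,U\ln^3L=o(L\bar\epsilon).$$

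Let $n_1$ be the first time with $\tau_{n_1}\ge s+2R$. From then on, $\chi_l=1$ whenever $z(w_l)\le R$. By (14), this covers $(1-o(1))L$ taps. Also $\tau_n-\tau_{n_1}\ge2\Lambda-6R-2$. Since $U\ge F\ge0$, relation (15) gives
$$U(n)\ge(1-o(1))\,L\bar\epsilon\Lambda/2\qquad(n\le n_*,\ \tau_n\ge2\Lambda).\tag{18}$$

### D. Stalling Analysis

Assume (5) and $\mathbf w(0)=\mathbf 0$, and take $m_1=1/2$. Write $\bar\epsilon=t\epsilon_c$, where $bt\le1-\eta$ by (9). Then $hL\bar\epsilon=bt\,a\sigma_d^2/\Lambda\le1$, so $M\le2H^{20}/(L\bar\epsilon)$. Since $\Lambda\ge\beta\ln L$,
$$Z\le\ln\frac{2H^{20}}{L\bar\epsilon^2}\le\Big(1+\frac\eta{50}\Big)\Lambda+2\ln\frac1t+O(\ln\ln L).$$
Substituting in (16) and using $t\ln(1/t)\le1$, we obtain
$$2hU\le(1-\eta/2)\,a\sigma_d^2\qquad(n\le n_*).\tag{19}$$

It remains to show that the active taps cannot grow under (19). Let $r=\eta/6$ and
$$\phi(x)=(x^2+\bar\epsilon^2)^{r/2},\qquad V=\sum_{\mathcal A}\phi(w_l),\qquad V_0=k(h/H)^r.$$
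Since $\bar\epsilon/h\le L^{-\beta}$, we have $V(0)=k\bar\epsilon^r=o(V_0)$.

Suppose that $V\le3V_0$ at some time $n\le n_*$. Hölder's inequality and $\|\mathbf w\|\le C$ give
$$|\mathbf w^T\mathbf w_{opt}|\le h\sum_{\mathcal A}|w_l|\le h\,V^{\frac1{2-r}}\|\mathbf w\|^{\frac{2-2r}{2-r}}\le CH^{-r/2}.\tag{20}$$
Hence $J\ge\sigma_d^2-o(1)$. Since $hk\bar\epsilon=o(1)$, also $hS\le hU+o(1)$. By (19),
$$\frac{2h}T=\frac{2hS}{aJ}\le1-2r.\tag{21}$$

Direct differentiation shows that, at $x=w_l$,
$$x\phi'\ge0,\qquad \gamma_l|\phi'|\le r\phi+C\bar\epsilon^r,\qquad \gamma_l^2\phi''\le r(r-1)\phi+C\bar\epsilon^r.$$
Also $|\bar\gamma^j\phi^{(j)}|\le C\phi$ for $j\le3$. Expand the increment of $V$ with $p_l=\gamma_l\phi'$ and $q_l=\gamma_l^2\phi''/2$ on $\mathcal A$. The Taylor remainder is $O(V\Delta/H)$. By (21), the drift is at most
$$\frac r2\big[(1-2r)+(r-1)\big]V+Ck\bar\epsilon^r=-\frac{r^2}2V+o(V_0).$$

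Since $\phi(w_l)\le1$, we have $Q\le CV$ and $P\le C(V+\Delta V^2)$. With $B=V_0\ge L^\beta/H$, the error rate is $o(V)$. Thus the drift, error rate and remainder have a negative sum whenever $V_0<V\le3V_0$.

One step changes $V$ by a factor $1+o(1)$. So if $V\le3V_0$ at all times before $n\le n_*$, then (12) gives $V(n)\le(2+o(1))V_0$. By induction, (20) holds for all $n\le n_*$. In particular $m(n_*)\ge1-o(1)>m_1$, and (17) forces $n_*=N$. We have proved the following result.

**Theorem 1 (stalling).** In the model of Section II, assume (3), (5) and $\mathbf w(0)=\mathbf 0$. For large $L$, with probability at least $1-\exp(-L^c)$,
$$|\mathbf w^T(n)\mathbf w_{opt}|\le L^{-c},\qquad 1-2L^{-c}\le\|\widetilde{\mathbf w}(n)\|^2\le C\qquad\text{for all }n\le\exp(L^c).$$

### E. Convergence Analysis

We first derive a relation that holds in either regime whenever $M\le\delta$. In that case $\gamma_l=\bar\gamma_l$ up to time $n_*$. Define
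$$D_l(x)=\int_{w_l^o}^x\frac{y-w_l^o}{\bar\gamma(y)}\,dy\ge0,\qquad D=\sum_lD_l(w_l),\qquad S_o=\sqrt k+L\bar\epsilon.$$
The derivative $D_l'$ is Lipschitz, and almost everywhere
$$\bar\gamma(x)^2D_l''(x)=\bar\gamma(x)+\bar\gamma'(x)(w_l^o-x)\le\bar\gamma(w_l^o),$$
by convexity of $\bar\gamma$. Along one step, $\bar\gamma$ stays above $(1-|\xi_l|)\gamma_l$. Therefore
$$D(n+1)-D(n)\le\sum_l\Big(-\widetilde w_l\xi_l+\frac{1+1/H}2\,\bar\gamma(w_l^o)\,\xi_l^2\Big).$$

Here $\sum_l\bar\gamma(w_l^o)\le S_o$ and $P\le m+\Delta S_o^2$, while $m\le CK\le ChS_o\ln L$. Lemma 1 with $B=S_o/H$ gives
$$D(n)\le D(0)+\frac{S_o}H+\int_0^n\Big[\Big(\frac12+o(1)\Big)S_o-\frac mT\Big]d\tau\qquad(n\le n_*).\tag{22}$$

Now assume (6) and $\mathbf w(0)=\mathbf 0$. Put $t=\rho/\rho_c\ge1+\eta$, and take
$$m_1=\frac{2ab}{2-a}\sigma_v^2+\eta.$$
We claim that
$$2m/T\ge(1+c)S_o\qquad\text{whenever }n<n_*\text{ and }\tau_n\ge2\Lambda.\tag{23}$$

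Suppose first that $L\bar\epsilon>\sqrt k\ln L$. Then $S\ge L\bar\epsilon=(1-o(1))S_o$. The claim follows because
$$\frac{2m}{aJ}\ge\frac{2m_1}{a(m_1+\sigma_v^2)}>1.$$

Otherwise (18) applies. Combining it with $h\sum_{\mathcal A}|w_l|\ge\mathbf w^T\mathbf w_{opt}\ge1-\sqrt m$ gives
$$\frac{2m}{T\sqrt k}\ge\frac mJ\Big[(1-o(1))\,t\sigma_d^2+\frac2{ab}(1-\sqrt m)_+\Big].\tag{24}$$
Since $m\ge ab\sigma_v^2$, we have $\frac{2m}{ab}(1-\sqrt m)_+\ge\sigma_v^2(1-m)=J-m\sigma_d^2$. Also $m\sigma_d^2/J\ge\eta$. Thus the right side of (24) is at least
$$1+\eta\big[(1-o(1))t-1\big]\ge1+ct.$$
Since $S_o=\sqrt k(1+ta\sigma_d^2/\Lambda)$, the claim follows in this case too.

Initially, $D(0)\le\|\mathbf w_{opt}\|_1(1+\ln(h/\bar\epsilon))\le CS_o\ln L$. Because $D\ge0$, relations (22) and (23) imply $\tau_{n_*}\le C\ln L$. Finally, $K\le Ct$, so (11) gives $S\le Ct\sqrt k$ and $\Delta\ge c/(t^2k)$. Hence $n_*\le Ct^2k\ln L$. This is polynomial in $L$, and so is less than $N$. By (17), we obtain the converse of Theorem 1.

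**Theorem 2 (acquisition).** In the model of Section II, assume (3), (6) and $\mathbf w(0)=\mathbf 0$. For large $L$, with probability at least $1-\exp(-L^c)$,
$$\|\widetilde{\mathbf w}(n)\|^2\le\frac{2ab}{2-a}\sigma_v^2+\eta\qquad\text{for some }n\le C(\rho/\rho_c)^2\,k\ln L.$$

For comparison, the initial squared deviation is $1$, and the steady-state level of a long LMS filter with the same step size is $a\sigma_v^2/(2-a)$. Since $\eta$ is arbitrary, Theorems 1 and 2 show that $\rho_c$ is a sharp threshold when $b=1$, $\delta$ is fixed and $2a\sigma_v^2<2-a$.

## IV. Discussion

*Comparison with a frozen gain.* Every matrix produced by (2) has trace $L$ and diagonal entries in $[\rho,1/\rho]$. If such a matrix is held fixed in (1), then
$$E\|\widetilde{\mathbf w}(n+1)\|^2_{\mathbf G^{-1}}\le E\|\widetilde{\mathbf w}(n)\|^2_{\mathbf G^{-1}}-\mu\Big(2-a-\frac{2\mu}\rho\Big)E\|\widetilde{\mathbf w}(n)\|^2+\mu a\sigma_v^2.$$
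Under (5), $\mu/\rho\to0$. Every frozen filter is thus mean-square stable, with time constant $O(1/(\mu\rho))=O(L^2)$. The actual filter stalls for $\exp(L^c)$ iterations, even without observation noise.

*Dependence on the initial weights.* With the same low floor, a filter started close enough to the solution approaches it quickly.

**Proposition 1.** Assume (3) and (5), with $b=1$, $\sigma_v=0$ and $\delta$ fixed. Let $\mathbf w(0)=\lambda\mathbf w_{opt}$ for a fixed $\lambda\in(a/2,1]$. For large $L$, with probability at least $1-\exp(-L^c)$, we have $\|\widetilde{\mathbf w}(n)\|^2\le\eta$ for some $n\le Ck$.

*Proof.* Take $m_1=\eta$. Since $M\le\delta$, relation (22) holds, with $m/T=S/a$ and $S_o=(1+o(1))\sqrt k$. Let $\psi(y)=y-1-\ln y$. Then $D(0)=\sqrt k\,\psi(\lambda)$.

For $l\in\mathcal A$, replacing $w_l$ by $\gamma_l\operatorname{sgn}(w_l^o)$ does not increase $D_l$. Hence $D_l(w_l)\ge h\psi(\gamma_l/h)$, and Jensen's inequality gives
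$$D\ge\sqrt k\,\psi\Big(k^{-1/2}\sum_{\mathcal A}\gamma_l\Big).$$

Fix $\lambda'\in(a/2,\lambda)$. While $D\le\sqrt k\,\psi(\lambda')$, we have $S\ge\lambda'\sqrt k$, so the integrand in (22) is at most $-c\sqrt k$. Since $\psi(\lambda)<\psi(\lambda')$, induction shows that this persists up to $n_*$. Thus $\tau_{n_*}\le C$. By (9) and (11), $\Delta\ge c/k$, so $n_*\le Ck$. Now apply (17). ∎

*The additive floor.* The hardware design in [4] replaces the maxima in (2) by an added constant. This halves the critical floor.

**Proposition 2.** Let $\gamma_l=|w_l|+\epsilon$, with $\epsilon$ constant in time. Theorems 1 and 2 hold with $\rho\delta$ replaced by $\epsilon$, $\epsilon_c$ by $\epsilon_c/2$, and $\rho/\rho_c$ by $2\epsilon/\epsilon_c$. The second conditions in (5) and (6) are dropped.

*Proof.* Use $\bar\epsilon=\epsilon$, $\bar\gamma(x)=|x|+\epsilon$ and $\varphi(x)=|x|-\epsilon\ln(1+|x|/\epsilon)$. The dropped conditions served only to control the moving floor.

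The function $\bar\gamma$ is still convex and 1-Lipschitz, and $x^2/\bar\gamma$ increases with $|x|$. Also $\bar\gamma=|x|+O(\epsilon)$ and $|\varphi'|=1-O(\epsilon/|x|)$, which give the same estimates for the derivatives of $f$ and $\phi$. The only change in (13) is that $\frac12\bar\gamma^2\varphi''=\epsilon/2$.

The right sides of (16) and (18) are therefore doubled. Statement (17) remains valid because $Z\le(1-\beta)\ln L$. Halving $\epsilon_c$ restores (19) and (24), and the remaining steps are unchanged. ∎

*Scope.* The results are asymptotic in $L$, and no simulations are reported. Tapped delay lines, colored inputs and floors as small as $\rho\delta=O(1/L)$ are not covered. For rule (2) with $\delta<L^\beta h$, only the stalling statement is proved. Theorem 2 bounds the first time at which the deviation is small, and does not describe the later steady state.

## V. Conclusions

We analyzed the PLMS recursion with its actual gain matrix, for long filters and independent white regressors. A positive floor does not by itself prevent stalling. The floor must let the inactive taps build up enough total magnitude to keep the multiplicative gradient noise from suppressing the active taps. For equal active taps, fixed $\delta$ and moderate noise, this happens exactly at $\rho_c=\mu(1+\sigma_v^2)\sqrt k/(\delta\ln(L/k))$, to leading order.
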